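# A short proof of the oracle property for high dimensional partially linear varying coefficient errors-in-variables models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Xue (2019) stated an oracle theorem for penalized bias-corrected profile least squares with a diverging number $p_n$ of mismeasured covariates. We give a short, self-contained proof of its conclusion, built on one leave-one-out estimate for inner products of local linear residuals. We use their regularity conditions, read uniformly in $n$ and supplemented by kernel, moment and variance bounds of the kind their argument uses tacitly. The condition $p_n^5/n\to0$ is relaxed to $p_n^2/n\to0$. A correction to the bandwidth condition is unavoidable, since the printed theorem is false for $h=n^{-\nu}$ with $1/8<\nu<1/6$. We prove its conclusion when $nh^6\to0$, and on the whole printed bandwidth range when one nuisance function has a Lipschitz derivative. Without either assumption we obtain a normal limit with an explicit bias, provided that the tuning parameter dominates this bias.

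**Keywords:** Leave-one-out, Local linear regression, Measurement error, Oracle property, Profile least squares.

**AMS Classification:** 62G05, 62G20

## 1. Introduction

The partially linear varying coefficient errors-in-variables model is

$$Y_i=X_i^\top\beta+Z_i^\top\alpha(T_i)+\varepsilon_i,\qquad W_i=X_i+U_i,\qquad i=1,\dots,n.\tag{1.1}$$

The vectors $(X_i,Z_i,T_i,\varepsilon_i,U_i)$ are iid, and only $(Y_i,W_i,Z_i,T_i)$ is recorded. The dimension $p=p_n$ of $X$ may grow, the dimension $q$ of $Z$ is fixed, and $T$ is scalar. We have $\mathrm E(\varepsilon|X,Z,T)=0$. The error $U$ is independent of $(X,Z,T,\varepsilon)$, with mean zero and known covariance $\Sigma_U$.

Profile least squares was analysed for error-free covariates in [4], with measurement error in [18], and in growing dimension in [9]. The oracle property comes from [5, 7]. Versions for related semiparametric models appear in [8, 11, 17, 19], and screening under measurement error is studied in [10]. The main result of Wang and Xue [16, Theorem 2.2] is the oracle property for (1.1) with diverging $p$. Their argument, the only one we know for this theorem, uses five lemmas. It relies on a uniform convergence theorem for kernel averages, an auxiliary loss built from the least favorable curve, and a martingale central limit theorem.

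Our proof needs none of these tools. The loss is quadratic, and its gradient and Hessian consist of inner products of smoothing residuals. A single estimate, Lemma 4.2, handles all of these products. One convex minimization on the true support then gives existence, the rate, sparsity and normality. Beyond elementary moment inequalities, we use only Bernstein's inequality and Lyapunov's central limit theorem.

The same estimate shows that the theorem cannot be proved exactly as printed. The gradient contains a product of two smoothing biases, and the printed conditions do not make it negligible. Under the uniform conditions of Section 2, we prove the printed conclusion if $nh^6\to0$ or if a nuisance function has a Lipschitz derivative. We also identify the bias in general and give a counterexample.

Several ingredients are borrowed.

- The split into a linear term, a quadratic remainder and a product of biases is classical; see [15, 2]. Related lower bounds on the bias are in [13].
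- Bounding a covariance by deleting two observations goes back to [14]; see also [1]. Stability replaces sample splitting in semiparametric estimation in [3].
- Minimizing on the true support and then checking the other coordinates is the method of [6, 12].

What we add is the observation that local linear fitting has the required stability under unconditional fourth moments, together with the resulting proof and correction.

Section 2 states the results, Section 3 discusses them, and Section 4 contains the proofs.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order. The positive constants $c,C$ may change from line to line and never depend on $n$. Inequalities are asserted for all large $n$.

## 2. Methods and results

**2.1. Penalized bias-corrected profile least squares estimator.** For a kernel $K$ and bandwidth $h$, put $K_h=K(\cdot/h)/h$ and

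$$\zeta_k(t)=\begin{pmatrix}Z_k\\ h^{-1}(T_k-t)Z_k\end{pmatrix},\qquad M_k(t)=K_h(T_k-t)\zeta_k(t)\zeta_k(t)^\top .$$

The local linear residuals of responses $x_1,\dots,x_n$ are

$$\tilde x_i=x_i-\zeta_i(T_i)^\top\Big\{\sum_kM_k(T_i)\Big\}^{-1}\sum_kK_h(T_k-T_i)\zeta_k(T_i)x_k .$$

Vectors are treated coordinatewise. The criterion of [16] is

$$\widehat Q_n(\beta)=\frac12\sum_{i=1}^n(\tilde Y_i-\tilde W_i^\top\beta)^2-\frac n2\beta^\top\Sigma_U\beta+n\sum_{j=1}^pp_\lambda(|\beta_j|).\tag{2.1}$$

Here $\lambda=\lambda_n$. The penalty is nonnegative, continuous, zero at $0$, and differentiable on $(0,\infty)$.

**2.2. Asymptotic properties.** Let the nonzero coordinates of the true value $\beta^*$ be the first $s=s_n$. The subscript $I$ selects these coordinates, or the corresponding block of a matrix, and $II$ selects the rest. Put

$$\Upsilon(t)=\mathrm E(ZZ^\top|T=t),\qquad\Psi(t)=\mathrm E(XZ^\top|T=t),\qquad\Gamma=\Psi\Upsilon^{-1},$$

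$$V=W-\Gamma(T)Z,\qquad e=\varepsilon-U^\top\beta^*,\qquad\xi=Ve+\Sigma_U\beta^*,$$

$$\Sigma_1=\mathrm EVV^\top-\Sigma_U,\qquad\Sigma_2=\mathrm E\xi\xi^\top,$$

$$B=\big(p_\lambda'(|\beta_j^*|)\operatorname{sign}\beta_j^*\big)_{j\le s},\qquad\Sigma_\lambda=\operatorname{diag}\big(p_\lambda''(|\beta_j^*|)\big)_{j\le s}.$$

These agree with [16]. For $\Sigma_2$ we follow the proof of Lemma 6.4 there, whose statement misprints $W_i$ as $X_i$.

The distribution and $\beta^*$ may depend on $n$, while $\mathcal T$, $K$ and $\alpha$ are fixed. We assume the following.

(C1) $T$ has a density $f$ on a compact interval $\mathcal T$, with $c\le f\le C$.

(C2) $\Upsilon\succeq cI$, and $\Upsilon,\Psi$ are $C$-Lipschitz.

(C3) For some $\kappa>2$ and all unit vectors $a$, the absolute moments of order $2\kappa$ of $\|Z\|$, $\varepsilon$, $a^\top X$ and $a^\top U$ are at most $C$.

(C4) $\alpha$ is twice continuously differentiable.

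(C5) $K$ is a bounded symmetric density with compact support, scaled to lie in $[-1,1]$. Also $nh^8\to0$ and $nh^2/(\log n)^2\to\infty$.

(C6) $\min_{j\le s}|\beta_j^*|/\lambda\to\infty$.

(C7) $cI\preceq\Sigma_1\preceq CI$.

(C8) $\mathrm E|U^\top\beta^*|^{2\kappa}\le C$ and $\Sigma_{2I}\succeq cI$.

(P1) $\max_j|B_j|=O(n^{-1/2})$, $\|\Sigma_\lambda\|\to0$, and $p_\lambda''$ is $C$-Lipschitz on $[c_0\lambda,\infty)$ for a constant $c_0>0$.

(P2) $\liminf_{n}\liminf_{\theta\downarrow0}p'_\lambda(\theta)/\lambda>0$.

These are the conditions of [16], with unneeded parts removed and two matters made explicit.

The first is uniformity in $n$, which [16] leaves unspecified. A uniform bound on $\mathrm E\|X\|^{2\kappa}$, combined with (C7), would force $p$ to be bounded. Condition (C3) asks only for the weaker bound on projections. Coordinatewise bounds are treated in Remark 4.5.

The second concerns tacit assumptions. We take the support to be an interval. Boundedness of $K$ is required in [16, Lemma 6.1], and the absolute values in (P1) are used in the proof of Theorem 2.1 there. The first half of (C8) holds if $\|\beta^*\|$ is bounded, and the claimed rate can fail without it (Remark 4.4). The second half supplies the bound $\|A_n\Sigma_{2I}^{-1/2}\|=O(1)$ used in [16]. It holds whenever $\mathrm E(\varepsilon^2|X,Z,T)\ge c$, because $\Sigma_2\succeq\mathrm E\varepsilon^2VV^\top$.

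The correction to the bandwidth condition is the following.

(H) Either $nh^6\to0$, or $\Gamma$ has a $C$-Lipschitz derivative.

The bandwidth $h\asymp n^{-1/5}$ used in [16] always satisfies (H).

**2.1. Theorem.** *(Oracle property) Assume (C1)–(C8), (P1), (P2) and (H). Let $\lambda\to0$, $p^2/n\to0$ and $\sqrt{n/p}\,\lambda\to\infty$. With probability tending to one, (2.1) has a strict local minimizer $\hat\beta$ such that $\|\hat\beta-\beta^*\|=O_P(\sqrt{p/n})$ and:*

*(i) $\hat\beta_{II}=0$.*

*(ii) For deterministic $l\times s$ matrices $A_n$, with $l$ fixed and $A_nA_n^\top\to G$ positive definite,*

$$\sqrt nA_n\Sigma_{2I}^{-1/2}(\Sigma_{1I}+\Sigma_\lambda)\big[\hat\beta_I-\beta_I^*+(\Sigma_{1I}+\Sigma_\lambda)^{-1}B\big]\xrightarrow{D}N(0,G).\tag{2.2}$$

To describe what happens without (H), let $M(t)=\mathrm EM_1(t)$. The population local linear fit of a function $\gamma:\mathcal T\to\mathbb R^q$ is

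$$\theta_\gamma(t)=M(t)^{-1}\mathrm E\{K_h(T_1-t)\zeta_1(t)Z_1^\top\gamma(T_1)\},\qquad\gamma_h=(I_q,0)\theta_\gamma .$$

Define $\Gamma_h$ row by row, and set

$$d=\mathrm E\big[\{(\Gamma-\Gamma_h)\Upsilon(\alpha-\alpha_h)\}(T)\big],\qquad r_n=\sqrt{p/n}+\|d\|.$$

Lemma 4.1 shows that $\|d\|\le Ch^3$, and that $\|d\|=o(n^{-1/2})$ under (H). Theorem 2.1 is therefore a special case of the next result.

**2.2. Theorem.** *(All bandwidths in (C5)) Assume (C1)–(C8), (P1) and (P2). Let $\lambda\to0$, $p^2/n\to0$ and $r_n/\lambda\to0$. With probability tending to one, (2.1) has a strict local minimizer with $\hat\beta_{II}=0$ and $\|\hat\beta-\beta^*\|=O_P(r_n)$. For $A_n$ as above,*

$$\sqrt nA_n\Sigma_{2I}^{-1/2}\big[(\Sigma_{1I}+\Sigma_\lambda)(\hat\beta_I-\beta_I^*)+B-d_I\big]\xrightarrow{D}N(0,G).\tag{2.3}$$

*The limit (2.2) holds for all such $A_n$ if and only if $\sqrt n\|d_I\|\to0$.*

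*Suppose in addition that $p_\lambda'\ge c\lambda$ on $(0,t_n)$, where $t_n/r_n\to\infty$. Then any local minimizer at distance $O_P(r_n)$ from $\beta^*$ equals $\hat\beta$ with probability tending to one.*

The last hypothesis is the form in which (P2) is applied in [16]. SCAD and MCP satisfy it with $t_n=\lambda/2$.

**2.3. Proposition.** *(Condition (H) cannot be omitted) Let $h=n^{-\nu}$ with $1/8<\nu<1/6$, and let $p^5/n\to0$. There is a model with the SCAD penalty that satisfies (C1)–(C8) and all hypotheses of [16, Theorem 2.2], but in which no $\sqrt{n/p}$-consistent local minimizer satisfies (2.2).*

## 3. Discussion

The argument of [16] breaks down in its Lemma 6.3. There a smoothing error that varies with the observation is taken outside a sum as a factor $O_P(c_n)$, and the bias $d$ is lost. In the example of Proposition 2.3, the quantity which that lemma claims is $o_P(1)$ tends to infinity.

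Our proof never estimates the nonparametric fit uniformly in $t$, and each rate condition has a visible role. The lower bound on $h$ makes the local design matrices invertible and the smoothing noise negligible. The conditions $p^2/n\to0$ and $nh^8\to0$ say that $\sqrt{p/n}$ and $h^2$ are $o(n^{-1/4})$, so their products vanish on the scale of the limit theorem. As in [16], the results concern local minimizers and known $\Sigma_U$.

## 4. Proofs

Write $z_i=\|Z_i\|$. The functions $\Upsilon,\Psi$ are Lipschitz and have bounded means, so they are bounded. Hence $\Gamma$ is bounded and $C$-Lipschitz. For a set $J$ of deleted indices, put $\widehat M^J=n^{-1}\sum_{k\notin J}M_k$. We abbreviate $J=\{i\}$ and $J=\{i,j\}$ to $i$ and $ij$.

**4.1. Lemma.** *Assume (C1)–(C5).*

*(a) If $\gamma$ is $C$-Lipschitz, then $\|\theta_\gamma(t)-(\gamma(t)^\top,0)^\top\|\le Ch$. If $\gamma'$ is $C$-Lipschitz, then $\|\gamma_h(t)-\gamma(t)\|\le Ch^2$. Consequently $\|d\|\le Ch^3$, and $\|d\|=o(n^{-1/2})$ under (H).*

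*(b) For some $c_1>0$, the event $\mathcal E=\{\widehat M^i(T_i)\succeq c_1I\text{ for all }i\}$ has probability tending to one.*

*Proof.* We have

$$M(t)=\int_{t+hx\in\mathcal T}K(x)\begin{pmatrix}1&x\\x&x^2\end{pmatrix}\otimes(f\Upsilon)(t+hx)\,dx .$$

The range of integration contains $[0,1]$ or $[-1,0]$, so $cI\preceq M(t)\preceq CI$.

(a) The fit reproduces affine functions. So if $\|\gamma(u)-\gamma(t)-(u-t)b\|\le\epsilon$ for $|u-t|\le h$, then

$$\|\theta_\gamma(t)-(\gamma(t)^\top,hb^\top)^\top\|\le C\epsilon\,\mathrm E\{K_h(T_1-t)z_1^2\}\le C\epsilon .$$

Take $b=0$ or $b=\gamma'(t)$. Applying the result to $\alpha$ and to $\Gamma^\top a$, for unit $a$, gives $|a^\top d|\le Ch^3$. The bound becomes $Ch^4$ when $\Gamma'$ is Lipschitz.

(b) We have $\mathrm E\|M_k(t)\|^2\le Ch^{-2}$. Replace $M_k(t)$ by zero when its norm exceeds $Lh^{-2}$. This decreases the matrix and moves its mean by at most $C/L$, so the mean remains $\succeq cI$ for a large fixed $L$. The truncated entries have size and variance $O(h^{-2})$. Bernstein's inequality for these $4q^2$ entries shows that $\widehat M^i(t)\succeq c_1I$ fails with probability at most $C\exp(-cnh^2)$. Conditioning on $T_i$ and summing over $i$ gives $\Pr(\mathcal E^c)\le Cn\exp(-cnh^2)\to0$. □

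All residuals are well defined on $\mathcal E$. Put $\tau_n=(nh^2)^{-1/2}+h^{1/2}$, which tends to zero.

**4.2. Lemma.** *Assume (C1)–(C5). Let $x_i=Z_i^\top\gamma(T_i)+v_i$ and $y_i=Z_i^\top\eta(T_i)+w_i$, where $(Z_i,T_i,v_i,w_i)$ are iid and $\gamma,\eta$ are $C$-Lipschitz. Suppose that $\mathrm E(vZ|T)=\mathrm E(wZ|T)=0$ and $\mathrm E(v^4+w^4)\le C$. Then*

$$\mathrm E\,1_{\mathcal E}\Big|\frac1n\sum_i\tilde x_i\tilde y_i-\frac1n\sum_iv_iw_i-D(\gamma,\eta)\Big|\le\frac{C\tau_n}{\sqrt n},$$

*where $D(\gamma,\eta)=\mathrm E[\{(\gamma-\gamma_h)^\top\Upsilon(\eta-\eta_h)\}(T)]$.*

*Proof.* **Deleted fits.** The vectors

$$\psi_k(t)=K_h(T_k-t)\zeta_k(t)\{x_k-\zeta_k(t)^\top\theta_\gamma(t)\}$$

are iid with mean zero. By Lemma 4.1(a),

$$\|\psi_k(t)\|\le Ch^{-1}z_k(|v_k|+z_k)1\{|T_k-t|\le h\}.$$

Thus $\hat\psi^J=n^{-1}\sum_{k\notin J}\psi_k$ satisfies

$$\sup_t\mathrm E\|\hat\psi^J(t)\|^2\le\frac C{nh^2},\qquad\int_{\mathcal T}\mathrm E\|\hat\psi^J(t)\|^2dt\le\frac C{nh}.\tag{4.1}$$

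For symmetric $A$, let $\phi(A)$ be the inverse of its Frobenius projection onto the convex set $\{A':A'\succeq c_1I\}$. The map $\phi$ is bounded and Lipschitz, and equals the ordinary inverse on that set. Define

$$\delta^J=(I_q,0)\,\phi(\widehat M^J)\hat\psi^J .$$

Then $\delta^J$ also satisfies (4.1). For $j\ne i$ we have

$$\|\delta^i-\delta^{ij}\|\le Cn^{-1}\big(\|\psi_j\|+\|M_j\|\,\|\hat\psi^{ij}\|\big).$$

Since $M_j(t)$ and $\hat\psi^{ij}(t)$ are independent, it follows that

$$\sup_t\mathrm E\|\delta^i(t)-\delta^{ij}(t)\|^2\le C(nh)^{-2}.\tag{4.2}$$

Set

$$m_i^x=Z_i^\top(\gamma-\gamma_h)(T_i),\qquad N_i^x=Z_i^\top\delta^i(T_i),\qquad x_i^\circ=v_i+m_i^x-N_i^x,$$

and define $m_i^y,N_i^y,y_i^\circ$ in the same way. The function $\delta^i$ is independent of observation $i$, and $f\Upsilon$ is bounded. Hence Lemma 4.1(a) and (4.1) give

$$|m_i^x|\le Chz_i,\qquad\mathrm E(N_i^x)^2\le C/(nh),\qquad\mathrm E(z_ix_i^\circ)^2\le C.\tag{4.3}$$

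**Removing observation $i$.** On $\mathcal E$, $x_i^\circ$ is the residual at $T_i$ of the fit computed without observation $i$. Subtracting the normal equations of the full and deleted fits gives $x_i^\circ=(1+\ell_i)\tilde x_i$, where

$$0\le\ell_i=n^{-1}K_h(0)\,\zeta_i(T_i)^\top\widehat M^i(T_i)^{-1}\zeta_i(T_i)\le Cz_i^2/(nh).$$

The same identity holds for $y$, so $|\tilde x_i\tilde y_i-x_i^\circ y_i^\circ|\le2\ell_i|x_i^\circ y_i^\circ|$. By (4.3), the expectation of this error on $\mathcal E$ is at most $C/(nh)$.

**Expanding the product.** With the index $i$ suppressed,

$$x^\circ y^\circ-vw=[vm^y+wm^x+m^xm^y]+[N^xN^y-m^xN^y-m^yN^x]-[wN^x+vN^y].$$

The first bracket is iid over $i$, with mean $D(\gamma,\eta)$ and variance at most $Ch^2$. Its average is therefore within $Ch/\sqrt n$ of $D(\gamma,\eta)$ in $L^2$. The second bracket has $L^1$ norm at most $C\{(nh)^{-1}+\sqrt{h/n}\}$, by (4.3) and the Cauchy–Schwarz inequality.

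For the third, put $\chi_i=w_iZ_i^\top\delta^i(T_i)$ and $\chi_{ij}=w_iZ_i^\top\delta^{ij}(T_i)$. Since $\mathrm E(wZ|T)=0$, both have mean zero given all observations other than $i$. Moreover $\chi_{ji}$ does not involve observation $i$. Thus $\mathrm E\chi_i\chi_{ji}=\mathrm E\chi_{ij}\chi_j=\mathrm E\chi_{ij}\chi_{ji}=0$ for $i\ne j$, and (4.2) gives

$$\mathrm E\chi_i\chi_j=\mathrm E(\chi_i-\chi_{ij})(\chi_j-\chi_{ji})\le C(nh)^{-2}.$$

Also $\mathrm E\chi_i^2\le C/(nh^2)$ by (4.1). Hence $n^{-1}\sum_iw_iN_i^x$ has $L^2$ norm at most $C/(nh)$. By symmetry, so does $n^{-1}\sum_iv_iN_i^y$. Every error above is at most $C\tau_n/\sqrt n$. □

From now on let $y_i=Y_i-W_i^\top\beta^*=Z_i^\top\alpha(T_i)+e_i$, and put

$$H=\frac1n\sum_i\tilde W_i\tilde W_i^\top-\Sigma_U,\qquad g=\frac1n\sum_i\tilde W_i\tilde y_i+\Sigma_U\beta^*,\qquad\bar\xi=\frac1n\sum_i\xi_i .$$

The definitions give $\mathrm E(VZ^\top|T)=0$, $\mathrm E(eZ|T)=0$ and $\mathrm E\xi=0$. By (C3), (C8) and Cauchy–Schwarz, $\mathrm E|a^\top\xi|^\kappa\le C$ for unit $a$.

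**4.3. Lemma.** *Assume (C1)–(C5), (C8) and $p^2/n\to0$. Then $\|H-\Sigma_1\|=o_P(1)$ and $\|g\|=O_P(r_n)$. For any bounded deterministic sequence of vectors $a$,*

$$\|(H-\Sigma_1)a\|=o_P(n^{-1/4}),\qquad a^\top(g-\bar\xi-d)=o_P(n^{-1/2}).$$

*Proof.* For unit vectors $a,b$, apply Lemma 4.2 to the pairs $(a^\top W,b^\top W)$ and $(a^\top W,y)$. The average of $(a^\top V_i)(b^\top V_i)$ has variance at most $C/n$. We obtain $H=\Sigma_1+D_0+R$ and $g=\bar\xi+d+\rho$, where $a^\top D_0b=D(\Gamma^\top a,\Gamma^\top b)$ and

$$\|D_0\|\le Ch^2,\qquad\mathrm E1_{\mathcal E}|a^\top Rb|\le\frac C{\sqrt n},\qquad\mathrm E1_{\mathcal E}|a^\top\rho|\le\frac{C\tau_n}{\sqrt n}.\tag{4.4}$$

Any matrix $A$ with $p$ columns satisfies $\|A\|\le2\mathrm E_\omega\|A\omega\|$ for $\omega\sim N(0,I_p)$, as one sees by projecting on a leading singular vector. For random $A$ this gives

$$\mathrm E\|A\|\le2\sqrt p\sup_{\|a\|=1}\mathrm E\|Aa\|.$$

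Apply this in turn to $1_{\mathcal E}\rho^\top$, $1_{\mathcal E}(Rb)^\top$ and $1_{\mathcal E}R$. Their expected norms are at most $C\tau_n\sqrt{p/n}$, $C\sqrt{p/n}$ and $Cp/\sqrt n$, respectively. The claims follow because $\mathrm E\|\bar\xi\|^2\le Cp/n$ and $\sqrt{p/n}+h^2=o(n^{-1/4})$. □

**Proof of Theorems 2.1 and 2.2.** By Lemma 4.1(a), it suffices to prove Theorem 2.2. Statements about minimizers below hold with probability tending to one. The function $F(u)=n^{-1}\{\widehat Q_n(\beta^*+u)-\widehat Q_n(\beta^*)\}$ is exactly

$$F(u)=\tfrac12u^\top Hu-g^\top u+\sum_j\{p_\lambda(|\beta_j^*+u_j|)-p_\lambda(|\beta_j^*|)\}.$$

*Construction and rate.* Let $\mathcal B=\{u:u_{II}=0,\ \|u\|\le\lambda\}$. By (C6) and (P1), the penalty is twice differentiable in $u_I$ on $\mathcal B$. Its Hessian has norm at most $\|\Sigma_\lambda\|+C\lambda=o(1)$, and

$$\nabla_IF(u)=(Hu-g)_I+B+\Sigma_\lambda u_I+O(\|u\|^2).\tag{4.5}$$

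By Lemma 4.3 and (C7), $F$ is strongly convex on $\mathcal B$. Its minimizer $\hat u$ there satisfies

$$0\ge F(\hat u)\ge c\|\hat u\|^2-(\|g\|+\|B\|)\|\hat u\|.$$

Since $\|B\|=O(\sqrt{p/n})$, we get $\|\hat u\|=O_P(r_n)=o_P(\lambda)$. In particular $\nabla_IF(\hat u)=0$. Put $\hat\beta=\beta^*+\hat u$, so that $\hat\beta_{II}=0$.

*Local minimality in $\mathbb R^p$.* By (P2), $p'_\lambda\ge c\lambda$ on some interval $(0,t_n)$. Also $\|H\hat u-g\|=o_P(\lambda)$. Hence, on a sufficiently small ball about $\hat u$,

$$\partial_jF(u)=(Hu-g)_j+p_\lambda'(|u_j|)\operatorname{sign}u_j\tag{4.6}$$

is nonzero and has the sign of $u_j$ whenever $j>s$ and $u_j\ne0$. On that ball $F(u)\ge F(u_I,0)\ge F(\hat u)$, with equality throughout only at $\hat u$.

*Uniqueness.* Suppose that $t_n/r_n\to\infty$, and let $u$ be a local minimizer with $\|u\|=O_P(r_n)$. Then $\|Hu-g\|=o_P(\lambda)$ and $\|u\|<\min(t_n,\lambda)$, so (4.6) forces $u_{II}=0$. Strict convexity on $\mathcal B$ gives $u=\hat u$.

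*Normality.* At $\hat u$, equation (4.5) reads

$$(\Sigma_{1I}+\Sigma_\lambda)\hat u_I+B-d_I=\bar\xi_I+(g-\bar\xi-d)_I-\{(H-\Sigma_1)\hat u\}_I+O(\|\hat u\|^2).\tag{4.7}$$

Fix $b\in\mathbb R^l$ and take the inner product with $a=\Sigma_{2I}^{-1/2}A_n^\top b$, which is bounded by (C8). As $\|\hat u\|=o_P(n^{-1/4})$, Lemma 4.3 shows that the last three terms contribute $o_P(n^{-1/2})$. The iid variables $a^\top\xi_{iI}$ have mean zero, bounded $\kappa$th absolute moments, and variance $b^\top A_nA_n^\top b\to b^\top Gb$. Lyapunov's theorem and the Cramér–Wold device give (2.3).

Finally, the statistics in (2.2) and (2.3) differ by the deterministic vector $\sqrt nA_n\Sigma_{2I}^{-1/2}d_I$. It tends to zero if $\sqrt n\|d_I\|\to0$. For the converse, take $A_n$ to be a unit row parallel to $\Sigma_{2I}^{-1/2}d_I$ and use $\Sigma_{2I}\preceq CI$. □

**Proof of Proposition 2.3.** For $r=1,2$, the periodic function

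$$f_r(t)=\sum_{k\ge1}k^{-2}2^{-rk}\cos(2\pi2^kt)$$

is $r$ times continuously differentiable. Take $q=1$, $Z=1$ and $T$ uniform on $[0,1]$. Let $X_0,U\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$ be independent of each other and of $T$. With $\iota$ the first coordinate vector, set

$$X=f_1(T)\iota+X_0,\qquad\alpha=f_2,\qquad\beta^*=\iota .$$

Use the Epanechnikov kernel and SCAD with $\lambda=n^{-1/5}$. Then $\Sigma_1=I$ and $\Sigma_{2I}=5$, and eventually $B=0$ and $\Sigma_\lambda=0$. The hypotheses of [16, Theorem 2.2] hold. So do those of our Theorem 2.2, including its uniqueness clause.

On $[h,1-h]$ the population fit is $(f_r)_h=K_h*f_r$. Both $f_r-(f_r)_h$ and $f_r-K_h*f_r$ are $O(h^r)$ on $[0,1]$. Put $\widehat K(x)=\int K(u)\cos(2\pi xu)\,du$. Orthogonality of the cosines gives

$$\begin{aligned}d_I&=\int_0^1(f_1-K_h*f_1)(f_2-K_h*f_2)\,dt+O(h^4)\\&=\frac12\sum_{k\ge1}k^{-4}8^{-k}\{1-\widehat K(2^kh)\}^2+O(h^4).\end{aligned}$$

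Keep only the term with $1\le2^kh<2$. Since $\max_{[1,2]}\widehat K<1$, we obtain $d_I\ge ch^3/\log^4(1/h)$. As $\nu<1/6$, it follows that $\sqrt n\,d_I\to\infty$.

By Theorem 2.2, any $\sqrt{n/p}$-consistent local minimizer equals $\hat\beta$ with probability tending to one. By (2.3), $\sqrt n(\hat\beta_1-1)\to\infty$ in probability, which contradicts (2.2). □

The following remarks concern the hypotheses and are not used above.

**4.4. Remark.** The first half of (C8) cannot simply be dropped. In the preceding example, replace $f_1,f_2$ by zero, take $\beta^*=(1,\dots,1)^\top$, and let $p\to\infty$. Given the $\varepsilon_i$ and $U_i$, the vector $\bar\xi$ is Gaussian with covariance $n^{-2}\sum_ie_i^2I$, where $e_i\sim N(0,1+p)$. Hence $\|\bar\xi\|\ge cp/\sqrt n$ with probability tending to one.

The proof of Lemma 4.3, applied to $y/\sqrt p$, gives $\|g-\bar\xi\|=o_P(p/\sqrt n)$ and $\|H-I\|=o_P(1)$. A consistent local minimizer solves $Hu=g$. Its error is therefore at least of order $p/\sqrt n$, and is not $O_P(\sqrt{p/n})$.

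**4.5. Remark.** Suppose that (C2) is assumed only row by row for $\Psi$, and (C3) only for coordinate vectors $a$. Theorem 2.1 then still holds provided that

$$\kappa\ge5/2,\qquad p^5/n\to0,\qquad nph^6\to0,\qquad p/(nh^2)\to0.$$

For $h\asymp n^{-1/5}$, the last two conditions follow from $p^5/n\to0$.

Indeed, $(ph)^6=(p^5/n)(nph^6)\to0$, so $\sqrt p\,\tau_n\to0$. Apply Lemmas 4.1 and 4.2 to coordinates and sum. For bounded $a$ this gives

$$\|d\|\le C\sqrt p\,h^3,\qquad\|D_0\|\le Cph^2,\qquad\|R\|+\sqrt p\,\|Ra\|=O_P(p^2/\sqrt n),$$

$$\|\rho\|+\sqrt p\,|a^\top\rho|=O_P(p\tau_n/\sqrt n).$$

Thus $\|H-\Sigma_1\|=o_P(1)$ and $\|g\|=O_P(\sqrt{p/n})$, while $d$ and the projected remainders in (4.7) are $o_P(n^{-1/2})$. The Lyapunov ratio is $O(p^{\kappa/2}n^{1-\kappa/2})=o(1)$. The rest of the proof is unchanged.

**4.6. Remark.** For existence and the rate alone, the subject of [16, Theorem 2.1], conditions (P2) and $r_n/\lambda\to0$ can be replaced by $\min_{j\le s}|\beta_j^*|/r_n\to\infty$. Choose $\varrho_n\to0$ with $r_n=o(\varrho_n)$ and $\varrho_n\le\min_{j\le s}|\beta_j^*|/2$. Since $p_\lambda\ge0$, the bound $F(u)\ge c\|u\|^2-(\|g\|+\|B\|)\|u\|$ holds on the full ball $\|u\|\le\varrho_n$ with probability tending to one. A minimizer on that ball is then $O_P(r_n)$, and hence interior.
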